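# An Intrinsic Approach to Typical Formations of Reduced Attitudes: Almost Global Stability and Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a formation of $N$ reduced attitudes can be encoded in the inter-agent graph alone, without auxiliary agents. Let the target directions be drawn independently from a bounded density on the sphere that gives positive mass to every open hemisphere. We show that, with probability tending to one, there is an undirected, unweighted graph under which constant-gain repulsion drives almost every initial state to a single exponentially stable formation. Up to rotation and reflection, this formation lies within $e^{-cN}$ of the target. Conversely, for any gain chosen independently of the target, the typical error is at least of order $2^{-N/4}$. For uniformly distributed targets, the exponent $1/4$ is attained by polynomial gains that depend only on $N$ and tend to a constant. Deterministic targets whose distribution converges to such a density are achieved with error $O(1/N)$. The graphs are dense, and the exponential bounds are existence results.

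*Key words:* Attitude control; distributed control; formation control; almost global stability; random subset sums.

## 1 Introduction

Most formation controllers are told what to build. Desired distances, bearings or phases are stored in the agents, and the deviation from them is fed back. With such information, almost global convergence is possible in the plane even over a tree [19]. *Intrinsic* formation control withholds it. All agents run one simple law, and the pattern has to result from the geometry of the state space and the connection topology.

For reduced attitudes, which evolve on $\mathcal S^2$, the intrinsic approach gives antipodal and cyclic formations on rings [13] and the regular tetrahedron [18]. Zhang, He, Hong and Hu [17] obtain local exponential stability of the five Platonic solids, using graphs that inherit the symmetries of the solids. For linear agents, intrinsic optimal control produces two-colour patterns [7]. The scarcity of achievable shapes is pointed out in [16], where general shapes are reached by designing an exogenous system, an input matrix and a cost from the target.

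This leaves open how much the topology itself can express, and whether symmetry is essential. A graph on $N$ agents holds about $N^2/2$ bits, while a formation has about $2N$ degrees of freedom. At best, therefore, a graph could prescribe $N/4$ binary digits of every coordinate. We show that this limit can be reached, together with almost global convergence. For a target distribution with bounded density that charges every open hemisphere, the contributions are the following.

1. A condition on the graph is given under which the closed loop has one almost globally attractive formation. No symmetry is required (Theorem 5.3).
2. With constant gain, targets whose empirical distribution converges to the given one are achieved within $O(1/N)$. Independently sampled targets are achieved within $e^{-cN}$ with high probability (Theorem 6.1).
3. No target-independent gain has a typical error below order $2^{-N/4}$. For the uniform distribution, gains depending only on $N$ attain $2^{-(1/4+o(1))N}$ (Theorem 6.3).

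Exponentially accurate subset sums are known for independent random numbers and vectors [9,14]. Here the $N^2/2$ forces are determined by only $N$ points, and each edge acts on both of its ends. The main new tool is a two-sided subset sum lemma that handles this coupling. Its use of Fourier inversion follows [5]. We also borrow the idea of absorbers from [11] and that of random coding from Shannon.

## 2 Notation and Preliminary

Graphs are simple and undirected on $\mathcal V=\{1,\dots,N\}$, with adjacency matrix $A=[a_{ij}]$. For a set $\mathcal F$ of pairs, $\Delta(\mathcal F)$ is its maximum degree. A configuration $X\in(\mathcal S^2)^N$ is an $N\times3$ matrix with rows $x_i^T$ and empirical measure $\rho_X$. Convergence of measures is weak convergence.

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $|U|_\infty=\max_i|u_i|$ for the largest row norm. The orthogonal projection onto a subspace $W$ is $\Pi_W$. Positive constants $c,C$ may change between lines and do not depend on the number of agents. "W.h.p." means with probability tending to one.

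### 2.1 Distributions of Targets

A probability measure $\rho$ on $\mathcal S^2$ is *regular* if it has a bounded density. It is *spread* if every open hemisphere has positive mass.

Let $\rho$ be regular. A nonzero quadratic form vanishes only on a null set. Hence, when $\rho_X$ is close to $\rho$,
$$X^TX\succeq cNI,\qquad \sum_i(x_i^TBx_i)^2\ge cN\|B\|^2\quad\text{for }B=B^T.\tag{1}$$
For unit vectors $e$, the variables $e^Tx$ have uniformly bounded densities, so
$$\int\sin^2(w^Tx)\,d\rho(x)\ge c\min(1,|w|^2),\qquad w\in\mathbb R^3.\tag{2}$$

### 2.2 Known Results

**(T1)** [2] If every column of a real matrix $B$ has $\ell_1$ norm at most $t$, then for each $q\in[0,1]^m$ there is $a\in\{0,1\}^m$ such that all entries of $B(a-q)$ have modulus at most $t$.

**(T2)** [3] Under a probability density $e^{-W}$ on a ball with $\nabla^2W\succeq\lambda I$, the function $\langle u,\cdot\rangle$ has variance at most $|u|^2/\lambda$.

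**(T3)** [1] If unit vectors $u_e$ and numbers $\ell_e>0$ satisfy $\sum\ell_eu_eu_e^T=I$, then $\int\prod f_e(u_e^Tu)^{\ell_e}du\le\prod(\int f_e)^{\ell_e}$ for all integrable $f_e\ge0$.

**(T4)** (Hanson–Wright, [15]) There is an absolute $c_*>0$ such that independent uniform sign vectors $\epsilon,\epsilon'$ satisfy $\mathbb E\,e^{-|\Pi_W(\epsilon-\epsilon')|^2/2}\le3e^{-c_*\dim W}$ for every subspace $W$.

**(T5)** [15] Let $D$ be symmetric, with independent centred entries in $[-1,1]$ on and above the diagonal. For fixed $X$, fixed $\varepsilon>0$ and large $N$, both $\|D\|_{op}$ and $|DX|_\infty$ are at most $\varepsilon N$ with probability at least $1-e^{-cN}$.

**(T6)** (Łojasiewicz's theorem and the centre-stable manifold theorem, [8,12]) From almost every initial state, the descending gradient flow of an analytic function on $(\mathcal S^2)^N$ converges to a *second-order critical point*, that is, a critical point with positive semidefinite Hessian.

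## 3 Reduced Attitude Control

Agent $i$ has reduced attitude $\Gamma_i\in\mathcal S^2$ and kinematics $\dot\Gamma_i=\omega_i\times\Gamma_i$. We use the protocol of [17],
$$\omega_i=-\sum_ja_{ij}\,h(\Gamma_i^T\Gamma_j)\,\Gamma_i\times\Gamma_j,$$
where the *gain* $h:[-1,1]\to(0,\infty)$ is Lipschitz. The closed loop is
$$\dot\Gamma_i=-(I-\Gamma_i\Gamma_i^T)\sum_ja_{ij}\,h(\Gamma_i^T\Gamma_j)\,\Gamma_j.\tag{3}$$
This is the descending gradient flow of $E=\sum_{i<j}a_{ij}f(\Gamma_i^T\Gamma_j)$, where $f'=h$. It commutes with $O(3)$, so a formation can be specified only as an orbit $[Y]=\{YR:R\in O(3)\}$.

**Definition 3.1.** A graph *realizes* $Y$ if $[Y]$ is a locally exponentially stable set of equilibria of (3) that attracts almost every initial state. The error of a target $X$ is
$$\operatorname{err}_h(X)=\inf\{|Y-X|_\infty:\ \text{some graph on }\mathcal V\text{ realizes }Y\text{ with gain }h\}.$$

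Thus every agent has to approach its own target direction.

**Problem 1.** For a gain chosen before the target, determine how small $\operatorname{err}_h(X)$ is.

**Remark 3.2.** Some hemisphere condition is unavoidable. Suppose $Y$ is an equilibrium with $e^Ty_i>0$ for all $i$. Consider an agent minimizing $e^Ty_i$ in its component. In the $e$-component of its equation (3), all terms have the same sign, so its neighbours coincide with it. Each component is therefore at consensus, and $Y$ maximizes $E$. Hence for $N\ge2$ no realized formation lies in an open hemisphere.

## 4 Design of Graph

The graph is built in three layers. Most edges are random and create the basin of attraction. A small set of pairs reduces the residual force at the target to $O(1)$ per agent. A second small set makes that force exponentially small.

### 4.1 Mean Topology

Let $\rho$ be regular and spread. The function $\zeta\mapsto\int e^{\zeta^Tx}d\rho$ is coercive on $\mathbb R^3$. Its minimizer gives a positive continuous weight $\chi(x)\propto e^{\zeta^Tx}$ with $\int\chi\,d\rho=1$ and $\int\chi x\,d\rho=0$. Put $M=\int\chi xx^Td\rho$ and
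$$p(x,x')=\chi(x)\chi(x')\,(\alpha-\beta x^TM^{-1}x'),$$
where $\alpha,\beta>0$ are any constants for which $0<p<1$. The second term is a form of the projection rule for associative memories [10].

Let $P=[p(x_i,x_j)]$. As $\rho_X\to\rho$,
$$(PX)_i=-\beta N\chi(x_i)x_i+o(N)\quad\text{uniformly in }i.\tag{4}$$

**Assumption 4.1** (tolerance $\eta$). The gain is analytic, and
$$\|A-P\|_{op}\le\eta N,\qquad|(A-P)X|_\infty\le\eta N,\qquad\|h-1\|_{C^1}\le\eta.$$

Changing $A$ on a set $\mathcal F$ of pairs changes each of the first two norms by at most $\Delta(\mathcal F)$.

### 4.2 Coarse Balancing of Forces

For $e=\{i,j\}$ put $t_e=x_i^Tx_j$. Let $b_e$ be the $N\times3$ matrix with row $i$ equal to $x_j-t_ex_i$, row $j$ equal to $x_i-t_ex_j$, and all other rows zero. Then
$$\nabla E(X)=\sum_ea_eh(t_e)b_e.$$
Every $b_e$ belongs to
$$\mathcal T=\{U:\ u_i\perp x_i\text{ for all }i,\ \ X^TU\text{ symmetric}\}.$$
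This is the orthogonal complement, in the tangent space at $X$, of the rotations $X\Omega$ with $\Omega^T=-\Omega$.

For a set $\mathcal R$ of pairs let $Q_{\mathcal R}=\sum_{e\in\mathcal R}b_e\langle b_e,\cdot\rangle$. Inequalities for such operators are understood on $\mathcal T$. We have $\|Q_{\mathcal R}\|_{op}\le2\Delta(\mathcal R)$. For the set of all pairs and $U\in\mathcal T$, (1) gives
$$\langle U,QU\rangle=\tfrac12\|UX^T+XU^T\|^2=\|UX^T\|^2+\|X^TU\|^2\ge cN\|U\|^2.$$
By the matrix Bernstein inequality [15], it follows that
$$Q_{\mathcal R}\succeq cNI\quad\text{w.h.p.}\tag{5}$$
whenever pairs enter $\mathcal R$ independently, with probabilities bounded away from zero.

**Lemma 4.2.** *For each $\gamma>0$ there is $\kappa>0$ with the following property for large $N$. Suppose $X^TX\succeq\gamma NI$, $Q_{\mathcal R}\succeq\gamma NI$ and $q_e\in[\gamma,1-\gamma]$. Then for every $Z\in\mathcal T$ with $|Z|_\infty\le\kappa N$ there are $a_e\in\{0,1\}$ such that*
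$$\Big|\sum_{e\in\mathcal R}(a_e-q_e)b_e-Z\Big|_\infty\le4.$$

*Proof.* Let $U=Q_{\mathcal R}^{-1}Z\in\mathcal T$. Then $\sum_j|u_j|\le\sqrt N\|U\|\le|Z|_\infty/\gamma$. Let $U^i$ retain only row $i$ of $U$. Its projection onto the rotations has norm at most $|u_i|/\sqrt{\gamma N}$. Hence
$$\tfrac12\gamma N|u_i|^2\le\langle U^i,Q_{\mathcal R}U^i\rangle=u_i^Tz_i-\sum_{j:\{i,j\}\in\mathcal R}(u_i^Tx_j)(u_j^Tx_i)\le(1+\gamma^{-1})|u_i||Z|_\infty.$$
For small $\kappa$, the numbers $q_e+\langle b_e,U\rangle$ therefore lie in $[0,1]$, and they solve the equation exactly. Round them by (T1). In orthonormal tangent coordinates each $b_e$ has $\ell_1$ norm at most $2\sqrt2$, so each row of the error has norm at most $4$. ∎

### 4.3 Fine Balancing of Forces

The next lemma prescribes the forces on one group of agents while leaving almost no reaction on a second group.

**Lemma 4.3** (two-sided subset sums). *Let $\rho_1,\rho_2$ be regular. There are $c,K>0$ with the following property. Let $X\in\mathbb R^{k\times3}$ and $Y\in\mathbb R^{m\times3}$ have independent rows, with laws $\rho_1$ and $\rho_2$ respectively, where $Kk\le m\le k^2$. Then w.h.p. as $k\to\infty$, every $U\in\mathbb R^{k\times3}$ with $X^TU=0$ and $\|U\|\le c\sqrt m$ admits $G\in\{\pm1\}^{k\times m}$ such that*
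$$\|GY-U\|+\|G^TX\|\le e^{-ck}.$$

*Proof.* See Appendix A.1. ∎

**Definition 4.4.** A set $\mathcal F$ of pairs is a *$\tau$-absorber* if for every $Z\in\mathcal T$ with $|Z|_\infty\le5$ there are $a_e\in\{0,1\}$ with $\|\sum_{e\in\mathcal F}(a_e-\frac12)b_e-Z\|\le\tau$.

**Proposition 4.5.** *Let the $x_i$ be independent with a regular law $\rho$, and fix $\varepsilon>0$. W.h.p. there are two disjoint $e^{-cN}$-absorbers whose union has maximum degree at most $\varepsilon N$. If $\rho$ is uniform, all their pairs can also be required to satisfy $t_e>1-\varepsilon$.*

*Proof.* Partition the sphere into $L\ge5$ sets $D_l$ of positive mass, indexed modulo $L$, and let $V_l=\{i:x_i\in D_l\}$. We use only pairs in the disjoint sets $(V_l\cup V_{l+1})\times V_{l+2}$. The degree bound holds w.h.p. if all masses are small. In the uniform case, take a closed walk through adjacent cells of a fine partition, visiting every cell, and split each cell into one part per visit. This also gives $t_e>1-\varepsilon$.

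Call $Z$ *balanced* if $X^TZ=0$. Let $Z\in\mathcal T$ with $|Z|_\infty\le5$. By (1), there is a symmetric $B=O(1)$ with $\sum_i(x_i^TBx_i)x_ix_i^T=-X^TZ$. Add $(x_i^TBx_i)x_i$ to row $i$ of $Z$. This makes $Z$ balanced, keeps its rows bounded, and preserves its tangential part.

For a set $I$ of agents and a $3\times3$ matrix $T$, let $\Lambda_I(T)=X_I(X_I^TX_I)^{-1}T$, extended by zero. Then $X^T\Lambda_I(T)=T$. For the finitely many sets $I$ used below, (1) shows that w.h.p. $|\Lambda_I(T)|_\infty\le C\|T\|/|I|$.

Let $Z_l$ be the restriction of $Z$ to $V_l$, and let $T_l=X^T(Z_1+\dots+Z_l)$, so that $T_0=T_L=0$. The matrices
$$Z^{(l)}=Z_l+\Lambda_{V_l}(T_{l-1})-\Lambda_{V_{l+1}}(T_l)$$
are balanced, have bounded rows, and sum to $Z$.

Fix $l$. Split $I=V_l\cup V_{l+1}$, in order of labels, into $d^2$ nearly equal sets $I_{ab}$, $1\le a,b\le d$. Put $I_{a\bullet}=\bigcup_bI_{ab}$ and $I_{\bullet b}=\bigcup_aI_{ab}$. Define
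$$T'_a=X_{I_{a\bullet}}^TZ^{(l)}_{I_{a\bullet}},\qquad Z'=\sum_{a,b}\Lambda_{I_{ab}}(T'_a/d).$$
The restriction of $Z^{(l)}-Z'$ to each $I_{a\bullet}$ is balanced. Since $\sum_aT'_a=0$, so is the restriction of $Z'$ to each $I_{\bullet b}$. Thus $Z^{(l)}$ is a sum of $2d$ balanced pieces. Each is supported on $k\sim|I|/d$ agents and has norm at most $C\sqrt k$, with $C$ independent of $d$.

Split $V_{l+2}$ by label into four nearly equal parts, of size $m\ge cN$. Each absorber takes two parts, one for the sets $I_{a\bullet}$ and one for the sets $I_{\bullet b}$. Conditionally on $I$ and $V_{l+2}$, the positions are independent, with regular laws that do not depend on $d$. For a large fixed $d$, Lemma 4.3 therefore applies with $U$ equal to twice any piece.

Set $a_{ij}=(1+G_{ij})/2$ on the corresponding pairs. Then $\sum(a_e-\frac12)b_e$ is the tangential part of the matrix with blocks $\frac12GY$ and $\frac12G^TX$, in the notation of that lemma. Different pieces use disjoint pairs, and summing over them proves the claim. ∎

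## 5 Stability Analysis of Desired Formations

In this section $\rho$ is regular and spread, and Assumption 4.1 holds. Put
$$g_i(Y)=-\frac1N\sum_ja_{ij}h(y_i^Ty_j)y_j.$$
Then $Y$ is critical if and only if $g_i(Y)\parallel y_i$ for all $i$. By (4), as $\rho_X\to\rho$,
$$g_i(Y)=\beta\chi(x_i)x_i+O\big(\eta+\|Y-X\|/\sqrt N\big)+o(1).\tag{6}$$
Differentiating twice along a geodesic with velocity $V$ gives
$$\operatorname{Hess}_Y(V)=N\sum_i(g_i^Ty_i)|v_i|^2+\langle V,PV\rangle+O(\eta N\|V\|^2).\tag{7}$$
The error term contains the contributions of $A-P$, $h-1$ and $h'$.

### 5.1 Exclusion of Distant Equilibria

**Lemma 5.1.** *Let $\varepsilon>0$. If $\eta$ is small enough and $\rho_X$ is close enough to $\rho$, every second-order critical point $Y$ satisfies $|YR-X|_\infty\le\varepsilon$ for some $R\in O(3)$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\eta\to0$ and $\rho_X\to\rho$, hence $N\to\infty$. Along a subsequence, $\frac1N\sum_i\chi(x_i)\delta_{(x_i,y_i)}$ converges to a probability measure $\pi$. Write $\mathbb E$ for its expectation, so that $\mathbb Ex=0$ and $\mathbb Exx^T=M$.

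Let $\Pi$ be the projection of $L^2(\pi)$ onto the linear functions of $x$, acting coordinatewise on vectors. Put $F=\beta\Pi y-\alpha\mathbb Ey$, which is an affine function of $x$. Assumption 4.1 gives $\frac1N\sum_i|g_i-\chi(x_i)F(x_i)|^2\to0$. Testing (7) on a single row gives $g_i^Ty_i\ge-o(1)$. Hence $F=|F|y$ almost surely.

Define a self-adjoint operator on $L^2(\pi)$ by
$$S\phi=|F|\phi+\alpha\mathbb E\phi-\beta\Pi\phi.$$
It plays the role of a stress matrix [4]. We have $Sy=0$. Passing to the limit in (7) gives $\langle v,Sv\rangle\ge0$ for continuous fields $v\perp y$, and then by density for all square-integrable fields $v\perp y$.

*First, $F\not\equiv0$.* Otherwise every field $v\perp y$ with $\mathbb Ev=0$ has $\Pi v=0$. On fields $v\perp y$, the map $v\mapsto\mathbb E[vx^T]$ then has rank at most three. The orthogonal complement of its range has dimension at least six, and consists of matrices $B$ with $Bx\parallel y$ on the support of $\pi$. But three support points with linearly independent $x$ show that such matrices form a space of dimension at most three, a contradiction. Since circles are $\rho$-null, we conclude that $|F|>0$ almost surely.

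*Second, $S\succeq0$.* If $e^Ty=0$ almost surely for some unit vector $e$, test with $v=\phi e$, as in [6]. Otherwise the coordinates of $y$ span a three-dimensional subspace of $\ker S$. If $\langle\phi,S\phi\rangle<0$ for some $\phi$, then $S$ is nonpositive on a four-dimensional space. That space contains $\psi\ne0$ with $\Pi\psi=0$. For this $\psi$ we have $\langle\psi,S\psi\rangle\ge\mathbb E|F|\psi^2>0$, a contradiction.

Now $\langle x,Sx\rangle\ge0$ and $\langle y,Sy\rangle=0$ give
$$\beta\le\mathbb E|F|\le\beta\,\mathbb E|\Pi y|^2.$$
Thus $y=\Pi y=Bx$ for some matrix $B$. Since $|Bx|=1$ on a set of positive area, $B$ is orthogonal. After applying $B^T$ to every $y_i$, we have $\|Y-X\|^2=o(N)$. Finally (6), together with $g_i\parallel y_i$ and $g_i^Ty_i\ge-o(1)$, gives $|Y-X|_\infty\to0$. This contradicts the choice of the sequence. ∎

### 5.2 Almost Global Stability

**Lemma 5.2.** *There are $\varepsilon,c>0$ such that the following holds for small $\eta$ and $\rho_X$ close to $\rho$. If $|Y-X|_\infty\le\varepsilon$, $V$ is tangent at $Y$, and $\|X^TV-V^TX\|\le\varepsilon\sqrt N\|V\|$, then $\operatorname{Hess}_Y(V)\ge cN\|V\|^2$.*

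*Proof.* Normalize $\|V\|^2=N$. Let $B$ minimize $s^2=\frac1N\sum_i\chi(x_i)|v_i-Bx_i|^2$. By (6), (7) and the definition of $P$,
$$N^{-2}\operatorname{Hess}_Y(V)\ge\beta s^2-O(\varepsilon+\eta)-o(1).$$
Since $|x_i^Tv_i|\le\varepsilon|v_i|$, (1) shows that the symmetric part of $B$ is $O(s+\varepsilon)$. Let $\Omega$ be its skew part and $\Sigma=X^TX/N$. The last hypothesis gives $\Omega\Sigma+\Sigma\Omega=O(s+\varepsilon)$, so $\Omega=O(s+\varepsilon)$. The normalization now yields $1\le C(s+\varepsilon)$. Thus $s$ is bounded below when $\varepsilon$ is small. ∎

**Theorem 5.3.** *Let $\rho$ be regular and spread. There are $\eta,C>0$ such that, whenever $\rho_X$ is close enough to $\rho$ and Assumption 4.1 holds, the graph realizes a formation $Y$ with*
$$|Y-X|_\infty\le C\,|\nabla E(X)|_\infty/N.$$

*Proof.* Let $Y$ minimize $E$. Let $Y'$ be either $X$ or any second-order critical point. By Lemma 5.1, after orthogonal transformations both are as close to $X$ in $|\cdot|_\infty$ as we wish.

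Replace $Y$ by a point of $[Y]$ minimizing $\|Y-Y'\|$. By (1), this uses a transformation close to the identity, and afterwards $Y^TY'$ is symmetric. The velocity $V$ of the shortest geodesic from $Y$ to $Y'$ differs from $Y'-Y$ by $O(|Y'-Y|_\infty\|Y'-Y\|)$. Hence Lemma 5.2 applies along the whole geodesic. Integrating gives
$$cN\|Y'-Y\|\le\|\nabla E(Y')\|.\tag{8}$$

By (8), all second-order critical points lie in $[Y]$. By (T6), this orbit attracts almost every initial state. By Lemma 5.2, the Hessian is positive definite normal to $[Y]$, which gives local exponential stability.

Now take $Y'=X$ and put $r=|\nabla E(X)|_\infty/N$. Then (8) gives $\|Y-X\|\le C\sqrt Nr$, so
$$|g_i(Y)-g_i(X)|\le Cr+\eta|y_i-x_i|.$$
By (6), $y_i=g_i(Y)/|g_i(Y)|$, and $g_i(X)=\lambda_ix_i+O(r)$ with $\lambda_i\ge c$. Therefore $|y_i-x_i|\le Cr+C\eta|y_i-x_i|$. The bound follows for small $\eta$. ∎

## 6 Accuracy of Intrinsic Formations

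### 6.1 Constant Gain

**Theorem 6.1.** *Let $\rho$ be regular and spread, and let $h\equiv1$.*

*(a) For every sequence of targets with $\rho_X\to\rho$, we have $\operatorname{err}_h(X)\le C/N$ for large $N$.*

*(b) If the $x_i$ are independent with law $\rho$, then w.h.p. $\operatorname{err}_h(X)\le e^{-cN}$.*

*Proof.* Take $\eta\le1$ from Theorem 5.3 and write $p_e$ for the entries of $P$. Put each pair into $\mathcal R$ independently with probability $\eta/4$. By (5), there is $\gamma>0$ such that w.h.p. $Q_{\mathcal R}\succeq2\gamma NI$ and the other hypotheses of Lemma 4.2 hold with $q_e=p_e$. Let $\kappa$ be given by that lemma.

For (a), put $\mathcal F=\emptyset$. For (b), let $\mathcal F$ be an absorber from Proposition 4.5 with $\Delta(\mathcal F)\le N\min(\gamma,\kappa,\eta)/4$. Remove $\mathcal F$ from $\mathcal R$, which leaves $Q_{\mathcal R}\succeq\gamma NI$.

Sample independent $a_e\in\{0,1\}$ with means $p_e$, and put
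$$Z=\sum_{e\notin\mathcal R\cup\mathcal F}a_eb_e+\sum_{e\in\mathcal R}p_eb_e+\frac12\sum_{e\in\mathcal F}b_e.$$
By (4) and (T5), w.h.p. $|Z|_\infty\le\Delta(\mathcal F)+o(N)\le\kappa N$. Lemma 4.2, applied to $-Z$, replaces the coefficients on $\mathcal R$ by zeros and ones and leaves a force of at most $4$ per agent. In case (a), this force is $\nabla E(X)$. In case (b), the absorber then gives $\|\nabla E(X)\|\le e^{-cN}$.

The final graph differs from the sampled one only on $\mathcal R\cup\mathcal F$, whose maximum degree is at most $(\eta/2+o(1))N$. By (T5) it satisfies Assumption 4.1, and Theorem 5.3 applies. ∎

### 6.2 The Optimal Exponent

To reach the exponent $1/4$, nearly every pair has to carry one useful bit. We perturb the gain at random and use an absorber to cancel the unperturbed force. The remaining force is handled by a second moment estimate.

**Lemma 6.2.** *Fix $0<\lambda'<\lambda\le1/4$ and $c_0>0$. Let $v_e\in\mathbb R^n$, $e\in\mathcal M$, with $n=2N-3$, satisfy $\sum v_ev_e^T=I$ and $|v_e|^2=(1+o(1))/(\lambda N)$ uniformly. Let $\mathcal A\subset\{0,1\}^{\mathcal M}$ have density at least $1-e^{-c_0N}$, and let $r(a)$ be deterministic vectors with $|r(a)|\le e^{-c_0N}$. For independent standard Gaussians $\xi_e$, put*
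$$T(a)=\sum_ea_e\xi_ev_e+r(a).$$
*Then w.h.p. there is $z$ with $|z|\le3N$ such that an independent $\zeta\sim\mathcal N(0,N^{-8}I)$ satisfies*
$$\Pr\nolimits_\zeta\big(\operatorname{dist}(z+\zeta,T(\mathcal A))\le2^{-\lambda'N}\big)=1-o(1).$$

*Proof.* See Appendix A.2. ∎

**Theorem 6.3.** *Let the $x_i$ be independent with a regular law $\rho$.*

*(a) For every sequence of gains $h_N$ that do not depend on $X$, w.h.p. $\operatorname{err}_{h_N}(X)\ge c\,2^{-N/4}$.*

*(b) If $\rho$ is uniform, there are polynomial gains $h_N$, not depending on $X$, such that $\|h_N-1\|_{C^1}\le e^{-\sqrt N/2}$ and w.h.p.*
$$\operatorname{err}_{h_N}(X)=2^{-(1/4+o(1))N}.$$

*Proof.* (a) A graph realizes at most one orbit, and $O(3)$ has an $\varepsilon$-net of size $C\varepsilon^{-3}$. Therefore
$$\Pr(\operatorname{err}_{h_N}(X)<\varepsilon)\le2^{N(N-1)/2}\,C\varepsilon^{-3}(C\varepsilon^2)^N.$$
For $\varepsilon=c2^{-N/4}$ this equals $Cc^{-3}(2^{1/4}Cc^2)^N$, which tends to zero if $c$ is small.

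(b) Fix a small $\varepsilon>0$. For the uniform law we have $\chi=1$, and we may take $p_e=\frac12-\frac\varepsilon4t_e$. Take $\eta\le1$ from Theorem 5.3.

*Step 1: classes of pairs.* Independently call each pair *biased* with probability $\varepsilon$, and *free* otherwise. Put $q_e=\frac12-\frac14t_e$ on biased pairs and $q_e=\frac12$ on free pairs. Given $X$, the mean of $q_e$ is $p_e$.

Put each biased pair into $\mathcal R$ with probability $\eta/4$. For a small $s\in(0,\varepsilon)$, let $\mathcal M$ consist of the free pairs with $|t_e|\le1-s$. Outside $\mathcal R\cup\mathcal M$, sample $a_e\in\{0,1\}$ with mean $q_e$. Let $\mathcal D$ consist of the sampled pairs with $a_e=1$ and $|t_e|\le1-s$.

The pairs with $|t_e|>1-s$ have maximum degree $(s+o(1))N$ w.h.p. By (5), we can fix $s$ so that w.h.p. $Q_{\mathcal M},Q_{\mathcal D}\succeq cNI$.

Choose $\gamma,\kappa$ for $\mathcal R$ and the $q_e$ as in Theorem 6.1. Take disjoint absorbers $\mathcal F_1,\mathcal F_2$ among the pairs with $t_e>1-s$, with $\Delta(\mathcal F_1\cup\mathcal F_2)\le N\min(\gamma,\kappa,\eta)/4$. Remove their pairs from the other classes. This does not affect $\mathcal M$ or $\mathcal D$.

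*Step 2: a random gain.* Split $[-1+s,1-s]$ into $N^5$ equal intervals. In interval $l$, take a bump function $\phi_l$ that equals one on all but a fraction $N^{-3}$ of it and has derivative $O(N^8)$. With $\sigma=e^{-\sqrt N}$ and independent standard Gaussians $\xi_l$, set
$$h(t)=1+\frac{\sigma}{\sqrt{1-t^2}}\sum_l\xi_l\phi_l(t).$$
W.h.p. $\|h-1\|_{C^1}\le\frac12e^{-\sqrt N/2}$.

The $t_e$ are uniform on $[-1,1]$ and pairwise independent. By a union bound, w.h.p. those with $|t_e|\le1-s$ lie in distinct intervals, at points where the bump equals one. For these pairs,
$$h(t_e)b_e=b_e+\sigma\xi_e\hat b_e,\qquad\hat b_e=b_e/\sqrt{1-t_e^2},$$
with independent $\xi_e$. On all other pairs $h(t_e)=1$.

*Step 3: normalization.* Let $\hat Q=\sum_{e\in\mathcal M}\hat b_e\langle\hat b_e,\cdot\rangle$, so that $cNI\preceq\hat Q\preceq2NI$ on $\mathcal T$. Put $\lambda=(1-\varepsilon)(1-s)/4$.

Each $\hat b_e$ has two rows of unit length. By rotational symmetry and Hoeffding's inequality, w.h.p. every diagonal $2\times2$ block of $\hat Q$ on the tangent space equals $2\lambda NI+o(N)$. The other blocks have norm at most one. Hence $\|\hat Q\hat b_e-2\lambda N\hat b_e\|=o(N)$, uniformly in $e$. Applying $\hat Q^{-1}$ shows that the vectors $v_e=\hat Q^{-1/2}\hat b_e$ satisfy the hypotheses of Lemma 6.2.

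*Step 4: cancellation.* Let $\mathcal A$ consist of those $a\in\{0,1\}^{\mathcal M}$ for which the symmetric matrix $D$, with entries $a_e-\frac12$ on $\mathcal M$ and zero elsewhere, satisfies
$$\|D\|_{op},\ |DX|_\infty\le N\min(\eta,\kappa)/4.$$
By (T5), $\mathcal A$ has density at least $1-e^{-cN}$.

Condition on the $\xi_e$ with $e\notin\mathcal M\cup\mathcal D$. Their total force is $o(1)$ w.h.p. For each $a\in\mathcal A$, choose the edges in $\mathcal R$ and $\mathcal F_1$ as in Theorem 6.1, so as to cancel this force and the constant-gain force up to $e^{-cN}$. In doing so, count $\mathcal F_2$ with weight $\frac12$.

These choices do not depend on the remaining $\xi_e$. For any choice of edges in $\mathcal F_2$, the two graph conditions of Assumption 4.1 hold, and
$$\nabla E(X)=\sigma\hat Q^{1/2}\big(T(a)+\zeta_0\big)+\sum_{e\in\mathcal F_2}(a_e-\tfrac12)b_e.$$
Here $T$ is as in Lemma 6.2, and $\zeta_0=\hat Q^{-1/2}\sum_{e\in\mathcal D}\xi_e\hat b_e$.

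The Gaussian $\zeta_0$ is independent of $T$ and has covariance at least $cI$. On an enlarged probability space, write $\zeta_0=\zeta_1-\zeta$, where $\zeta_1$ and $\zeta\sim\mathcal N(0,N^{-8}I)$ are independent Gaussians.

Take $z$ from Lemma 6.2 with $\lambda'=\frac14-\varepsilon$. W.h.p. $\sigma\hat Q^{1/2}(z+\zeta_1)=o(1)$, so $\mathcal F_2$ can cancel this vector. Then
$$\nabla E(X)=\sigma\hat Q^{1/2}\big(T(a)-z-\zeta-r'\big),$$
where $|r'|\le e^{-cN}$ and $r'$ does not depend on $\zeta$. A shift by $r'$ changes the law of $\zeta$ by $o(1)$ in total variation. So w.h.p. some $a\in\mathcal A$ gives $\|\nabla E(X)\|\le2^{-\lambda'N}$.

*Step 5: fixing the gain.* By Fubini's theorem, there is one $h$ satisfying the bound of Step 2 for which such a graph exists w.h.p. over $X$. Approximate $h$ within $2^{-N}$ in $C^1$ by a polynomial $h_N$. This changes the gradient by $O(N^22^{-N})$. Theorem 5.3 then gives $\operatorname{err}_{h_N}(X)\le2^{-(1/4-\varepsilon)N}$ w.h.p. Let $\varepsilon$ decrease to zero sufficiently slowly with $N$, and combine with (a). ∎

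## 7 Conclusion and Future Work

For large groups, intrinsic formation control needs neither symmetry nor additional agents. With constant gain, a typical target from a regular spread distribution is reached almost globally and with exponentially small error. For uniform targets and the best target-independent gains, the topology specifies asymptotically $N/4$ binary digits of each coordinate.

The results are asymptotic in $N$ and make no claim about a fixed small formation. We have not shown that the constant gain itself attains the exponent $1/4$. Efficient computation of exponentially accurate graphs, and the best accuracy under a degree constraint, are also left open.

## A Proofs

### A.1 Proof of Lemma 4.3

We draw the columns of $G$ from a law that depends only on $X$ and forces $X^TG\approx0$. The rows of $Y$ then remain available as independent randomness.

*Step 1: the law of a column.* Fix an absolute $s\in(0,\frac12]$ with $(1-4s/3)^{-3}\le e^{c_*}$. Put
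$$\delta=e^{-c_1k},\qquad\theta(v)=\prod_{i=1}^k\cos v_i,\qquad D(w)=\sum_i\sin^2(x_i^Tw).$$
On any Euclidean space write $d\mu(w)=e^{-\delta^2|w|^2/2}dw$.

By (2), $\mathbb Ee^{-sD(w)/4}\le e^{-ck}$ for $|w|\ge1$. By (1), w.h.p. $D(w)\ge ck|w|^2$ for $|w|\le1$. For small $c_1$, Markov's inequality therefore gives w.h.p.
$$\int_{|w|\ge1}e^{-sD/4}d\mu\le e^{-ck},\qquad\int_{\mathbb R^3}e^{-sD/4}d\mu\le Ck^{-3/2}.\tag{9}$$
Fix such an $X$. Let $H=\ker X^T$ and $n=\dim H=k-3$.

Let $\nu$ be the symmetric law on $\{\pm1\}^k$ with weights proportional to $e^{-|X^Tg|^2/(2\delta^2)}$. Its characteristic function is
$$\varphi(v)=\psi(v)/\psi(0),\qquad\psi(v)=\int_{\mathbb R^3}\theta(v+Xw)\,d\mu(w).$$
From $\sin^2b\le2\sin^2(a+b)+2a^2$ we obtain
$$|\theta(v+Xw)|\le e^{|v|^2/2-D(w)/4}.\tag{10}$$
Taylor expansion on $|w|\le k^{-1/3}$, with the preceding bounds elsewhere, gives
$$\psi(0)=(1+o(1))\int e^{-|Xw|^2/2}dw\asymp k^{-3/2}.$$

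*Step 2: moments.* Let $v\in H$ be a unit vector and $g\sim\nu$. The identity $|\cos(b+\mathrm ia)|^2=1-\sin^2b+\sinh^2a$ gives $|\theta(\mathrm iv+Xw)|\le e^{1-D(w)/2}$. By (9), $\mathbb E\cosh(g^Tv)=\varphi(\mathrm iv)\le C$.

Next, $0\le\cos t\le e^{-t^2/2}$ for $|t|\le3/2$, and $v\perp Xw$. Using this for $|w|\le1$, and (9) and (10) elsewhere, gives $\varphi(v/2)\le e^{-1/8}+o(1)$. Consequently
$$\mathbb E(g^Tv)^2\ge c,\qquad\mathbb E(g^Tv)^4\le C.\tag{11}$$
Differentiating $\varphi(v)=\mathbb E\cos(g^Tv)$ twice and using (11), we find a constant $r_0>0$ such that, on $H$,
$$\varphi(v)\ge e^{-C|v|^2},\qquad-\nabla^2\log\varphi(v)\succeq cI\qquad\text{for }|v|\le r_0.\tag{12}$$

*Step 3: small balls.* Let $d=g-g'$, with $g,g'\sim\nu$ independent. We claim that every subspace $W\subset H$ of dimension $r\ge1$ satisfies
$$\Pr(|\Pi_Wd|\le c\sqrt r)\le e^{-cr}.\tag{13}$$

Let $\zeta$ be a standard Gaussian in $W$. For any $b\in\mathbb R^k$, (T4) gives
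$$\mathbb E\,\theta(\zeta+b)^2=\mathbb E\big[\cos(b^T(\epsilon-\epsilon'))\,e^{-|\Pi_W(\epsilon-\epsilon')|^2/2}\big]\le3e^{-c_*r}.$$
Use $|\theta|\le|\theta|^{1/2}|\theta|^s$, then (10), then Hölder's inequality. This yields
$$\mathbb E|\theta(\zeta+Xw)|\le e^{-sD(w)/4}(3e^{-c_*r})^{1/4}(1-4s/3)^{-3r/8}\le2e^{-sD(w)/4}e^{-c_*r/8}.$$
Integrating with (9), we get
$$\mathbb Ee^{-|\Pi_Wd|^2/2}=\mathbb E\varphi(\zeta)^2\le\mathbb E|\varphi(\zeta)|\le Ce^{-c_*r/8}.$$
Markov's inequality proves (13) for $r$ above a constant. For smaller $r$, apply (11) and the Paley–Zygmund inequality to one unit vector of $W$.

*Step 4: an integral bound.* Let $H^3$ be the space of $k\times3$ matrices with columns in $H$. For $V\in H^3$ and $y\sim\rho_2$ put
$$\Theta(V)=\mathbb E_y\varphi(Vy)^2=\mathbb E_{d,y}\cos(d^TVy).$$
By (13) with $r=1$, applied to the longest column of $V$, and by (2),
$$\Theta(V)\le e^{-c}\qquad\text{for }\|V\|\ge r_0.\tag{14}$$
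We claim that, for a large constant integer $J$,
$$\int_{H^3}\Theta^{4Jk}d\mu\le C^kk^{-3n/2}.\tag{15}$$

Comparing $\rho_2$ with the uniform law gives $\Theta(V)\le C\,\mathbb E[\sin|V^Td|/|V^Td|]$. By Jensen's inequality, $\Theta(V)^4\le C\,\mathbb E(1+|V^Td|)^{-4}$. It therefore suffices to bound the expectation of
$$\int_{H^3}\prod_{j=1}^{Jk}(1+|V^Td_j|)^{-4}d\mu(V),\tag{16}$$
where the $d_j$ are independent copies of $\Pi_Hd$.

Scan the $d_j$ in order. Let $W$ be the orthogonal complement in $H$ of the vectors kept so far. Keep $d_j$ if $|\Pi_Wd_j|>c\sqrt{\dim W}$, with $c$ as in (13). Let $r$ be the final dimension of $W$.

In (16), discard the factors of the vectors not kept. Write $V$ in the Gram–Schmidt basis of the kept vectors, completed to an orthonormal basis of $H$, and integrate in reverse order. A vector kept when $\dim W=t$ contributes at most $Ct^{-3/2}$. Each remaining direction contributes $C\delta^{-3}$. Hence (16) is at most
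$$C^k(r!/n!)^{3/2}\delta^{-3r}\le C^kk^{-3n/2}(k/\delta)^{3r}.$$

Ending at a given $r\ge1$ requires at least $(J-1)k$ rejections. By (13), each has conditional probability at most $e^{-cr}$. There are at most $(eJ)^k$ possible sets of kept indices, so this event has probability at most $(eJ)^ke^{-cr(J-1)k}$. Choose $J$ with $e^{-c(J-1)k}(k/\delta)^3\le\frac12$, and sum over $r\ge0$. This proves (15).

*Step 5: Fourier inversion.* Let $G$ have independent columns with law $\nu$. Given $Y$, the characteristic function of $\Pi_HGY$ is
$$\Phi(V)=\prod_{j=1}^m\varphi(Vy_j),\qquad V\in H^3.$$
By Cauchy–Schwarz, $\mathbb E_Y|\Phi|\le\Theta^{m/2}$. For large $K$, (14) and (15) give
$$\mathbb E_Y\int_{\|V\|>r_0}|\Phi|\,d\mu\le e^{-cm}C^kk^{-3n/2}.$$
On the other hand, (12) and integration over $\|V\|\le\sqrt{k/m}$ give
$$I_0:=\int_{\|V\|\le r_0}\Phi\,d\mu\ge c^km^{-3n/2}.$$
The ratio of these bounds is at most $e^{-cm}(Cm/k)^{3k/2}$, which is at most $e^{-k}$ for large $K$. So w.h.p. the integral of $|\Phi|$ outside the ball is at most $I_0/4$. Also, w.h.p. $Y^TY\succeq cmI$. Fix such a $Y$.

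By (12), $\Phi\,d\mu/I_0$ is an even probability measure on the ball whose negative log-density has Hessian at least $cmI$. By (T2), $\langle V,U\rangle$ has second moment at most one under this measure, for every $U\in H^3$ with $\|U\|\le c\sqrt m$. Since $\cos t\ge1-t^2/2$, it follows that $\int_{H^3}\Phi(V)\cos\langle V,U\rangle\,d\mu\ge I_0/4$. Thus
$$\mathbb E_G\exp\Big(-\frac{\|\Pi_HGY-U\|^2}{2\delta^2}\Big)\ge\Big(\frac{\delta^2}{2\pi}\Big)^{3n/2}\frac{I_0}4\ge e^{-Ck^2}.$$

Therefore $\|\Pi_HGY-U\|\le k^2\delta$ with probability at least $e^{-Ck^2}-e^{-k^4/2}$. The average of the weights defining $\nu$ is $(\delta^2/2\pi)^{3/2}\psi(0)\ge e^{-Ck}$. So the probability that some column has $|X^Tg|>k^2\delta$ is at most $me^{Ck-k^4/2}$, which is smaller.

Hence some $G$ has $\|\Pi_HGY-U\|\le k^2\delta$ and $\|X^TG\|\le k^3\delta$. Finally,
$$(I-\Pi_H)GY=X(X^TX)^{-1}X^TGY$$
has norm at most $k^C\delta$. Decreasing $c$ completes the proof. ∎

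### A.2 Proof of Lemma 6.2

Put $\delta=N^{-2}2^{-\lambda'N}$, $\ell_e=|v_e|^2$ and $K_n=(4\pi)^{n/2}$. Set $r(a)=0$ outside $\mathcal A$. Since $\sum\ell_e=n$, we have $|\mathcal M|\le N^2$. W.h.p. $|T(a)|\le|\xi|+1\le2N$ for all $a$.

For $\mathcal B\subset\{0,1\}^{\mathcal M}$, let $F_{\mathcal B}$ be $2^{-|\mathcal M|}$ times the sum of the densities of $\mathcal N(T(a),\delta^2I)$ over $a\in\mathcal B$. With $w(y)=(1+e^{-y^2/2})/2$, expanding the square of its Fourier transform gives
$$\mathbb E|\hat F_{\mathcal B}(u)|^2\le\frac{|\mathcal B|}{2^{|\mathcal M|}}\,e^{-\delta^2|u|^2}\prod_ew(v_e^Tu).\tag{17}$$

*Upper bounds.* Choose $\varepsilon>0$ with $e^\varepsilon w(1)<1$ and $(e^\varepsilon/2)^\lambda<2^{-\lambda'}$. Let $\tilde w=w$ on $(-1,1)$ and $\tilde w=e^\varepsilon w$ elsewhere. Put
$$f_e(t)=\tilde w(\sqrt{\ell_e}\,t)^{1/\ell_e}e^{-\delta^2t^2}.$$
Split $\int f_e$ according to $y=\sqrt{\ell_e}\,|t|$.

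- The region $y<1$ contributes $\sqrt{4\pi}+o(1)$, by dominated convergence.
- The region $1\le y\le N$ contributes at most $N^2e^{-cN}$.
- The region $y>N$ contributes at most $2\delta^{-1}(e^\varepsilon/2+o(1))^{1/\ell_e}=o(1)$.

By (T3),
$$\int e^{-\delta^2|u|^2}\prod_e\tilde w(v_e^Tu)\,du\le K_ne^{o(N)}.$$
If $|u|>N^2$, then at least $cN$ indices have $|v_e^Tu|\ge1$, because $\sum(v_e^Tu)^2=|u|^2$ and each term is at most $C|u|^2/N$. For such $u$ we have $\prod w\le e^{-cN}\prod\tilde w$. By (17) and Markov's inequality, w.h.p.
$$\int_{|u|>N^2}|\hat F_{\mathcal A}|^2+\int|\hat F_{\mathcal A^c}|^2\le K_ne^{-cN}.\tag{18}$$

*Lower bound.* Let $F=F_{\mathcal A}+F_{\mathcal A^c}$. Replacing $\delta$ by $1/N$ decreases $\int|\hat F|^2$. The resulting integral is proportional to $\sum_{a,a'}e^{-N^2|T(a)-T(a')|^2/4}$, and deleting the offsets $r(a)$ changes each term by a factor $1+o(1)$. Hence
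$$\int|\hat F|^2\ge(1-o(1))K_n\,\mathbb E_u\Big[e^{|u|^2/4-|u|^2/N^2}\prod_e\cos^2(\xi_ev_e^Tu/2)\Big],$$
where $u\sim\mathcal N(0,2I)$.

Jointly in $(u,\xi)$, Gaussian tail bounds and Chebyshev's inequality give w.h.p.
$$|u|^2\le3n,\qquad\max_e|\xi_ev_e^Tu|=o(1),\qquad\sum_e\xi_e^2(v_e^Tu)^2=|u|^2+o(N).$$
On this event the bracket is $e^{o(N)}$. By Fubini's theorem and (18), w.h.p. $\int|\hat F_{\mathcal A}|^2\ge K_ne^{-o(N)}$.

*Choice of $z$.* The last bound, (18) and Plancherel's theorem give
$$\|F_{\mathcal A}(\cdot+\zeta)-F_{\mathcal A}\|_{L^2}=o(\|F_{\mathcal A}\|_{L^2})\quad\text{uniformly for }|\zeta|\le N^{-3}.$$
Let $\mathcal C$ be the closed $N^2\delta$-neighbourhood of $T(\mathcal A)$. Then $\int_{\mathcal C^c}F_{\mathcal A}^2\le\delta^{-n}e^{-N^4/2}=o(\|F_{\mathcal A}\|_{L^2}^2)$.

Draw $z$ with density proportional to $F_{\mathcal A}^2$. By the last two estimates, both $z$ and $z+\zeta$ lie in $\mathcal C$ with probability $1-o(1)$, uniformly for $|\zeta|\le N^{-3}$. The Gaussian $\zeta$ of the lemma satisfies this bound w.h.p. Averaging over $\zeta$ and fixing a suitable $z\in\mathcal C$ completes the proof. ∎
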